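# A Nearly Tight Lower Bound for Recovering the Largest Elements in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear measurements are needed to recover the $s$ largest elements of every vector in $\mathbb R^d$, with $\ell_1$ error at most $\epsilon$ times the $\ell_1$-norm of the other elements. For $s\ge\log d$, we prove that the known upper bound, of order $\epsilon^{-2}s\log(\epsilon^2d/s)$, is optimal up to a power of $\log\log d$. The same lower bound holds for deterministic $(1+\epsilon)$-approximate $\ell_1/\ell_1$ sparse recovery, where the known bounds differed by a factor as large as $\log d$. We also determine the exact order of the $\ell_2$ error when $s$ is at least a small power of $d$: it equals the error for recovering the whole vector. The results hold for every sensing matrix and every decoder.

## 1 Introduction

In compressive sensing (CS), a target $\mathbf x_*\in\mathbb R^d$ is observed through $\mathbf y=U^\top\mathbf x_*$ with $U\in\mathbb R^{d\times m}$, and a decoder computes an estimate $\hat{\mathbf x}$ from $\mathbf y$. Let $\mathbf x^s$ keep the $s$ elements of $\mathbf x$ that are largest in magnitude, and let $\mathcal S_*$ index these elements for $\mathbf x_*$.

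Zhang et al. (2015) showed that, for a fixed target and a random matrix, a homotopy algorithm can estimate $\mathbf x_*^s$ much more accurately than $\mathbf x_*$. They noted that matching upper and lower bounds are known for the whole vector (Donoho, 2006; Cohen et al., 2009), and asked for the lower bound when only $\mathbf x_*^s$ is wanted.

We address this question in the uniform setting of those classical bounds, where one matrix must serve all targets. For $p\in\{1,2\}$, consider the guarantee
$$\|(\hat{\mathbf x}-\mathbf x_*)_{\mathcal S_*}\|_p\le\epsilon\|\mathbf x_*-\mathbf x_*^s\|_1\quad\text{for all }\mathbf x_*. \tag{1}$$
Our analysis also covers the standard $(1+\epsilon)$-approximation guarantee
$$\|\hat{\mathbf x}-\mathbf x_*\|_1\le(1+\epsilon)\|\mathbf x_*-\mathbf x_*^s\|_1\quad\text{for all }\mathbf x_*. \tag{2}$$

We show that (1) with $p=1$, and likewise (2), requires
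$$m=\Omega\left(\frac{s\lambda}{\epsilon^2\log^{14}(e\lambda)}\right),\qquad \lambda=\min\left\{s,\log\left(e+\frac{\epsilon^2d}{s}\right)\right\}, \tag{3}$$
unless $m>d/2$. For example, take $s=\sqrt d$ and $\epsilon=1/\log d$. The optimal $m$ was known to lie between the orders $s\log^2d$ and $s\log^3d$, and (3) shows that it is $s\log^{3-o(1)}d$.

For $p=2$ and $s\ge(d/m)^{\Omega(1)}$, we prove $\epsilon=\Omega(\sqrt{\log(d/m)/m})$, with no loss. This accuracy is already attainable for the whole vector, so in this range the largest elements are no easier to recover.

## 2 Related Work

Uniform bounds in CS come from the theory of widths. Kashin (1977) and Garnaev and Gluskin (1984) proved that some $U$ satisfies
$$\|\mathbf z\|_2\le C\sqrt{\frac{\log(ed/m)}{m}}\,\|\mathbf z\|_1\quad\text{whenever }U^\top\mathbf z=0, \tag{4}$$
and that this order is optimal when it is below one. Foucart et al. (2010) treat $\ell_p$-balls with $p<1$. For constant $\epsilon$, volume arguments show that $\Omega(s\log(d/s))$ measurements are necessary (Do Ba et al., 2010).

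The dependence on $\epsilon$ has been less clear. Indyk and Ružić (2008) achieve (2) with $O(\epsilon^{-2}s\log(d/s))$ measurements. The closest work to ours is Nelson et al. (2012), who prove the lower bound
$$\Omega\left(\frac{s}{\epsilon^2}+\frac{s\log(\epsilon d/s)}{\epsilon}\right). \tag{5}$$
The first term extends a Euclidean argument of Gluskin (1982), and the second is a volume bound. Neither argument gives $\epsilon^{-2}$ and the logarithm together.

The situation for a fixed target is different. Price and Woodruff (2011) obtain the inequality in (2) from $O(\epsilon^{-1/2}s\log d\log^3(1/\epsilon))$ random measurements. They also prove a tight lower bound for the $\ell_2$ analogue.

Our proofs adapt several known ideas. The linearization in Section 4.3 is the polynomial argument behind Pisier's bound on the Rademacher projection (Pisier, 1980; Bourgain and Milman, 1987). Trading entropy against covariance appears in Klartag and Milman (2012) and Eldan (2020). Radhakrishnan and Ta-Shma (2000) used anti-concentration to obtain a product of $\epsilon^{-2}$ and a logarithm for extractors. The reweighting in Section 4.5 is a discrete relative of stochastic localization (Eldan, 2013).

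## 3 Lower Bounds for Recovering the Largest Elements

We reduce both guarantees to a property of the null space, and then state the bounds.

### 3.1 The Problem

Define
$$E_p(U,s)=\max\left\{\frac{\|\mathbf z^s\|_p}{\|\mathbf z\|_1}:\mathbf z\ne0,\ U^\top\mathbf z=0\right\}.$$

Guarantee (1) implies $E_p(U,s)\le\epsilon$. To see this, let $U^\top\mathbf z=0$ and $|\mathcal S|=s$. The targets $a\mathbf 1_{\mathcal S}$ and $a\mathbf 1_{\mathcal S}+\mathbf z$ have the same measurements, and the first must be recovered exactly on $\mathcal S$. For large $a$, applying (1) to the second gives $\|\mathbf z_{\mathcal S}\|_p\le\epsilon\|\mathbf z\|_1$.

Guarantee (2) implies $E_1(U,s)\le\epsilon$. The decoder must map $0$ to $0$, so $\|\mathbf z\|_1\le(1+\epsilon)\|\mathbf z-\mathbf z^s\|_1$ on the null space.

### 3.2 Main Results

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Let $d\ge2m$, $1\le s\le d$ and $\ell=\min\{s,\lceil\log(d/m)\rceil\}$. Every $U\in\mathbb R^{d\times m}$ satisfies*
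$$E_1(U,s)\ge c\min\left\{1,\ \frac1{\log^7(e\ell)}\sqrt{\frac{s\ell}{m}}\right\}.$$

This gives (3) for all $\epsilon<c$. Indeed, either $m\ge\epsilon^{-2}s\lambda$ already, or $d/m\ge\max\{2,\epsilon^2d/(s\lambda)\}$, in which case $\ell=\Omega(\lambda)$.

**Remark** The exponent 7 has not been optimized. The loss does matter in one regime: when $\epsilon$ is fixed and $d/s\to\infty$, Theorem 1 does not improve on (5).

For the $\ell_2$ error and larger $s$, a separate argument has no such loss.

**Theorem 2.** *Let $d\ge2m$ and $2\le s\le m$. Every $U\in\mathbb R^{d\times m}$ satisfies*
$$E_2(U,s)\ge c\sqrt{\frac{\min\{\log s,\log(d/m)\}}{m}}.$$

### 3.3 Matching Upper Bounds

A matrix satisfying (4) has $E_2\le C\sqrt{\log(ed/m)/m}$ and $E_1\le\sqrt s\,E_2$. This matches Theorem 2 for $s\ge(d/m)^{\Omega(1)}$. It matches Theorem 1, up to the factor $\log^7(e\ell)$, for $s\ge\log(d/m)$.

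If $d\le m^{O(1)}$, Reed–Solomon matrices give $\|\mathbf z\|_\infty=O(m^{-1/2})\|\mathbf z\|_1$ on the null space (Nelson et al., 2012), and hence $E_1=O(s/\sqrt m)$. In that range Theorem 1 is therefore nearly tight for every $s$.

These bounds are realized by $\ell_1$-minimization whenever $E_1\le1/4$. Its error $\mathbf h$ lies in the null space and satisfies $\|\mathbf h\|_1\le2\|\mathbf h_{\mathcal S_*}\|_1+2\|\mathbf x_*-\mathbf x_*^s\|_1$. Thus $\|\mathbf h\|_1\le4\|\mathbf x_*-\mathbf x_*^s\|_1$, and (1) holds with $\epsilon=4E_p$.

## 4 Analysis

If $E_1$ is small, the column space of $U$ approximates all sparse sign vectors in $\ell_\infty$. The linear part of this approximation is a matrix with a large diagonal. We show that a small amount of information about a random column index makes this matrix close to low rank. For a suitable distribution of the index, so little information cannot remove many dimensions. Together, these facts bound the trace.

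### 4.1 Proof of Theorem 1

Let $V\subseteq\mathbb R^d$ be the column space of $U$, and let $H=1/E_1(U,s)$.

We begin with the argument behind the first term of (5). Let $\mathbf x$ be a uniformly random sign vector with $s$ nonzero entries, and let $\mathbf z$ be its projection onto $V^\perp$. Then $\mathrm E\langle\mathbf x,\mathbf z\rangle\ge s/2$ and $\mathrm E\|\mathbf z\|_1\le s+\sqrt{sm}$, so $H\le2+2\sqrt{m/s}$. This proves the theorem for bounded $\ell$.

We may therefore assume that $\ell$ exceeds a large constant and that $H\ge8$. It follows that $\ell\le s\le m$ and $H^2s\le9m$. Set
$$q=\lceil2\log_2\ell\rceil,\quad N=24\ell^2q,\quad R=\ell^2(4N)^q,\quad D=\lceil4\log_2R\rceil,\quad B=4D^2,$$
and let $n=24\ell^2s$ and $k_0=\lceil m/\ell\rceil$. Then $\log R=O(\log^2\ell)$ and $B=O(\log^4\ell)$.

**Notation** Given a distribution $\pi$ on $[d]$, put
$$\mathcal I=\{i:0<\pi_i\le(md)^{-1/2}\},\qquad\mu_i=s\pi_i/4\quad(i\in\mathcal I).$$
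Matrices below have rows indexed by $\mathcal I$ and columns indexed by $[d]$. The norm of column $j$ is given by $|A_j|^2=\sum_i\mu_iA_{ij}^2$.

For a distribution $\nu$ on $[d]$, let $\|A\|_\nu$ and $\|A\|_{*,\nu}$ be the Frobenius and nuclear norms of $(\sqrt{\mu_i\nu_j}A_{ij})$. Let $\mathrm{err}_k(A;\nu)$ be the distance in $\|\cdot\|_\nu$ from $A$ to the matrices of rank at most $k$. Multiplying rows or columns by numbers in $[0,1]$ increases none of these quantities. We write $wA$ for $A$ with row $i$ multiplied by $w(i)$.

A diagonal matrix with entries bounded by $aH$ satisfies, for every $\nu$,
$$\|A\|_\nu\le aH\sqrt{\max_i\mu_i}\le\tfrac32a(m/d)^{1/4}\le a/R. \tag{6}$$

An *observation* is a finite-valued random variable $T$ coupled with $J\sim\pi$. We write $\nu_T$ for the law of $J$ given $T$, and $\mathrm I(J;T)$ for the mutual information. Note that $\mathrm E\|A\|_{\nu_T}^2=\mathrm E|A_J|^2$, even when $A$ depends on $T$. Finally, $\pi_0$ is the uniform distribution.

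Two theorems drive the proof. The first chooses $\pi$.

**Theorem 3.** *There is a distribution $\pi$ with $\pi(\mathcal I)\ge3/4$ and the following property. For every observation $T$, there is an integer $\kappa_T\ge0$ with*
$$\mathrm E\kappa_T\le\frac{Cm\log\ell}{\ell}\,\mathrm I(J;T),$$
*such that for every $k$ and every matrix $A$ with rows in $V$,*
$$\mathrm{err}_{k+\kappa_T}(A;\pi)^2\le2\,\mathrm{err}_k(A;\nu_T)^2+\tfrac2\ell\|A\|_{\pi_0}^2.$$

Fix this $\pi$. By duality, each $s$-sparse $\mathbf x\in\{0,\pm1\}^d$ is within $\ell_\infty$-distance $1/H$ of $V$. Choose $\varphi(\mathbf x)\in H\mathbf x+V$ with $\|\varphi(\mathbf x)\|_\infty\le1$ and $\varphi(-\mathbf x)=-\varphi(\mathbf x)$.

A *slot* is a pair $(b,\sigma)$ of an address $b\in\mathcal I\cup\{0\}$ and a sign. It is *empty* if $b=0$. Under the base law $P$, the address equals $i\in\mathcal I$ with probability $\mu_i/n$, and the sign is independent and uniform.

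For $\omega=((b_l,\sigma_l))_{l\le n}$, define $\mathbf x(\omega)$ as follows. It is zero if more than $s$ slots are nonempty. Otherwise, its $i$-th entry is $\sigma_l$ when $l$ is the only slot with address $i$, and zero when there is no such unique slot. Let $\phi(\omega)=\varphi(\mathbf x(\omega))$, and define the matrix $u$ by its rows
$$u_i=\mathrm E_{P^n}[\phi\mid\omega_1=(i,+1)].$$

The function $\phi$ is symmetric in the slots and odd in the signs. Its Hoeffding decomposition therefore has no constant term, and its part of degree one is $\sum_l\sigma_lu_{b_l}$, where $u_0=0$. By Bessel's inequality, every column of $u$ has norm at most 1.

Moreover, $u_i=H_i\mathbf e_i+v_i$ with $v_i\in V$ and $H\ge H_i\ge H(3/4-\mu_i)\ge H/2$. Here we used that the other slots contain at least $s$ nonempty ones with probability at most $1/4$, and contain address $i$ with probability at most $\mu_i$. Since $|u_{ii}|\le1$, (6) gives
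$$v_{ii}\le-H/4,\qquad\|u-v\|_\nu\le1/R,\qquad\|v\|_\nu\le2\quad\text{for every }\nu. \tag{7}$$

**Theorem 4.** *For every $\theta\in[1,\ell]$, there are an observation $T$ and weights $w_T:\mathcal I\to[0,1]$ such that*
$$\mathrm I(J;T)\le Cq\theta,\qquad\mathrm E\sum_i\mu_i(1-w_T(i))\le q\sqrt{s\theta},\qquad\mathrm E\,\mathrm{err}_{k_0}(w_Tu;\nu_T)\le\frac{CqB}{\sqrt\theta}.$$

We now finish the proof of Theorem 1. For each $\theta$, choose a value of $T$ at which $\kappa_T$ and the last two random quantities are at most four times their means. Theorem 3 and (7) then give weights $w_\theta$ with
$$\sum_i\mu_i(1-w_\theta(i))\le4q\sqrt{s\theta},\qquad\mathrm{err}_{k(\theta)}(w_\theta v;\pi)\le\frac{CqB}{\sqrt\theta},$$
where $k(\theta)=\lceil Cm\theta\log^2\ell/\ell\rceil$.

Let $\theta$ range over $1,4,16,\ldots,\theta_*$, where $\theta_*$ is the largest power of 4 not exceeding $\ell/(128q)^2$. Put $w=\prod_\theta w_\theta$. Then
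$$\sum_i\mu_iw(i)\ge\frac{3s}{16}-8q\sqrt{s\theta_*}\ge\frac s8.$$
The nuclear norm dominates the absolute value of the diagonal sum, so by (7),
$$\|wv\|_{*,\pi}\ge\frac2{\sqrt s}\sum_i\mu_iw(i)\frac H4\ge\frac{H\sqrt s}{16}.$$

On the other hand, $wv$ has rank at most $m$. Split its singular values at the indices $k(\theta)$, and apply Cauchy–Schwarz to each group:
$$\|wv\|_{*,\pi}\le2\sqrt{k(1)}+\sum_{\theta<\theta_*}\sqrt{k(4\theta)}\,\frac{CqB}{\sqrt\theta}+\sqrt m\,\frac{CqB}{\sqrt{\theta_*}}\le C\sqrt{\frac m\ell}\,B\log^3\ell.$$
Hence $H\le C\sqrt{m/(s\ell)}\log^7\ell$. ∎

### 4.2 Proof of Theorem 3

Let $L=\log(d/m)$ and $\Lambda=16m\log(1+\ell)/L$. Let $F_\nu$ be the matrix of the quadratic form $\|\cdot\|_{L_2(\nu)}^2+\ell^{-1}\|\cdot\|_{L_2(\pi_0)}^2$ on $V$, in a basis that is orthonormal in $L_2(\pi_0)$. Choose $\pi$ to minimize
$$\log\det F_\nu+\Lambda\,\mathrm{KL}(\nu\|\pi_0)$$
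over all distributions $\nu$. Comparison with $\pi_0$ gives $\mathrm{KL}(\pi\|\pi_0)\le L/16$.

The atoms of $\pi$ larger than $(md)^{-1/2}$ have total $\pi_0$-mass at most $e^{-L/2}$. By the data processing inequality, their $\pi$-mass is at most $(L/16+\log2)/(L/2)\le1/4$.

Given $T$, let $t_1,t_2,\ldots$ be the eigenvalues of $F_\pi^{-1}F_{\nu_T}$. We have
$$\mathrm EF_{\nu_T}=F_\pi,\qquad\mathrm E\,\mathrm{KL}(\nu_T\|\pi_0)=\mathrm{KL}(\pi\|\pi_0)+\mathrm I(J;T).$$
Minimality of $\pi$ thus yields $\mathrm E\sum_a(t_a-1-\log t_a)\le\Lambda\,\mathrm I(J;T)$. Each summand is nonnegative, and exceeds $1/6$ when $t_a\le1/2$. So the number $\kappa_T$ of eigenvalues at most $1/2$ has mean at most $6\Lambda\,\mathrm I(J;T)$.

Let $\Pi$ project $V$ onto the remaining eigenvectors. It is orthogonal for both forms, so every $g\in V$ satisfies
$$\|\Pi g\|_{L_2(\pi)}^2\le2\|g\|_{L_2(\nu_T)}^2+\tfrac2\ell\|g\|_{L_2(\pi_0)}^2.$$

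Let $A'$ be the residual of the truncated rank-$k$ singular value decomposition of $A$ under $\nu_T$. It is obtained by multiplying $A$ on the left by an orthogonal projection of $\ell_2(\mu)$. Hence its rows lie in $V$, and $\|A'\|_{\pi_0}\le\|A\|_{\pi_0}$. Applying $\Pi$ to its rows changes it by a matrix of rank at most $\kappa_T$. Summing the last display over the rows, with weights $\mu_i$, completes the proof. ∎

### 4.3 Proof of Theorem 4

**Linearization** Markov's polynomial inequality states that $|h'(0)|\le4D^2\max_{[0,1/2]}|h|$ for polynomials $h$ of degree at most $D$. By Hahn–Banach, there is a signed measure $\alpha$ on $[0,1/2]$, of total variation at most $B$, with $\int h\,d\alpha=h'(0)$ for all such $h$.

Let $\mathcal N_\rho$ be the operator that resamples each slot from $P$ with probability $1-\rho$ and averages. It multiplies the Hoeffding part of degree $k$ by $\rho^k$. Therefore $\psi=\int\mathcal N_\rho\phi\,d\alpha(\rho)$ satisfies
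$$\|\psi\|_\infty\le B,\qquad\psi=\sum_l\sigma_lu_{b_l}+r,\qquad\mathrm E_{P^n}\,r(j)^2\le B^24^{-D}\quad\text{for all }j. \tag{8}$$
We distinguish two cases.

**Case $m<R^2$** Here $r$ is negligible in $\ell_\infty$. Write $r=H\mathbf w+r'$, where $\mathbf w$ is the part of degree above $D$ of $\int\mathcal N_\rho\mathbf x\,d\alpha$. Then $r'\in V$ and $\mathrm E\|H\mathbf w\|_2\le3B2^{-D}\sqrt m$.

Cramer's rule, applied to a maximal minor of a basis of $V$, gives at most $m$ coordinates $j_a$ such that $\|g\|_\infty\le\sum_a|g(j_a)|$ on $V$. Thus $\mathrm E\|r\|_\infty\le7Bm^{3/2}2^{-D}\le B$, and
$$\mathrm E_{P^n}\Big\|\sum_l\sigma_lu_{b_l}\Big\|_\infty\le2B. \tag{9}$$

Draw $J\sim\pi$ and generate the slots in order. At step $l$, let $c_i$ and $\varsigma_i^2$ be the mean and variance of $u_{iJ}$ given $\omega_{<l}$. With $\beta=\theta/B$, put
$$h(i,\sigma,j)=\beta\,(\sigma(u_{ij}-c_i))_+,\qquad\hat h_i=\mathrm E[h(i,\sigma,J)\mid\omega_{<l}].$$
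The number $\hat h_i$ does not depend on $\sigma$, and $\hat h_i\le\beta\varsigma_i/2$. Let $\omega_l=(i,\sigma)$ with probability
$$\frac{\mu_i}{2n}\cdot\frac{1+h(i,\sigma,J)}{1+\hat h_i},$$
and otherwise let it be empty with a uniform sign. Averaging over $J$ shows that $\omega\sim P^n$.

Let $W_l=\sum_i\mu_i\varsigma_i^2/(1+\hat h_i)$. A direct computation, with $\mathrm{KL}\le\chi^2$ for the second claim, gives
$$\mathrm E[\sigma_lu_{b_l}(J)]=\frac\beta{2n}\mathrm EW_l,\qquad\mathrm I(J;\omega_l\mid\omega_{<l})\le\frac{\beta^2}n\mathrm EW_l.$$
By (9), $\frac1n\sum_l\mathrm EW_l\le4B^2/\theta$, and so $\mathrm I(J;\omega)\le4\theta$.

Pick $l$ with $\mathrm EW_l\le4B^2/\theta$, and take $T=\omega_{<l}$ and $w_T(i)=1/(1+\hat h_i)$. Then $\mathrm{err}_1(w_Tu;\nu_T)^2\le W_l$, and Cauchy–Schwarz gives $\sum_i\mu_i(1-w_T(i))\le\beta\sqrt{sW_l}/4$. This settles the case.

**Case $m\ge R^2$** Now $r$ may be large at the coordinate $J$. We choose the coupling by a fixed point argument, and show that the contribution of $r$ is close to low rank.

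*Step 1: a coupling for each matrix $\xi$.* Suppose $|\xi_{ij}|\le2\ell$. Define a law $Q_j$ on slots by
$$Q_j(i,\tau)=\frac{\mu_i}{2n}\left(1+|\xi_{ij}|+\tau\xi_{ij}\right),\qquad i\in\mathcal I.$$
The remaining mass, which is at least $1/2$, is split equally between the two empty slots. Then
$$Q_j\ge P/2,\qquad\chi^2(Q_j\|P)\le3|\xi_j|^2/n. \tag{10}$$

Draw $J\sim\pi$ and a *raw sample* $\eta=((a_l,\tau_l))_{l\le n}\sim Q_J^n$. We convert $\eta$ into $\omega$ using independent coins, without looking at $J$.

- **Addresses.** Let $\hat h_l(i)=\mathrm E[|\xi_{iJ}|\mid a_{<l}]$. If $a_l=i\ne0$, set $b_l=i$ with probability $1/(1+\hat h_l(i))$. In all other cases set $b_l=0$.
- **Signs.** Let $\zeta_l=\mathrm E[\tau_l\mid J,a]$. It equals $\xi_{iJ}/(1+|\xi_{iJ}|)$ if $a_l=i\ne0$, and zero otherwise. Let $\hat\zeta_l=\mathrm E[\zeta_l\mid a,\tau_{<l}]$, and draw $\sigma_l\in\{\pm1\}$ with mean $(\tau_l-\hat\zeta_l)/2$.

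Given the earlier addresses and coins, $b_l=i$ has probability exactly $\mu_i/n$. With $\mathcal F_l=(a,b,\tau_{<l},\sigma_{<l})$, we also have
$$\mathrm E[\sigma_l\mid\mathcal F_l,J]=\tfrac12(\zeta_l-\hat\zeta_l),\qquad\mathrm E[\zeta_l\mid\mathcal F_l]=\hat\zeta_l. \tag{11}$$
In particular $\mathrm E[\sigma_l\mid\mathcal F_l]=0$. Hence $\omega\sim P^n$.

Since $\psi$ is odd in the signs, its martingale expansion in the signs has the form $\psi=\sum_l\sigma_lg_l$. Here $g_l=g_l(b,\sigma_{<l})\in\mathbb R^d$, and both $g_l$ and the partial sums are bounded by $B$ in $\ell_\infty$.

Put $r_l=g_l-u_{b_l}$, which is zero when $b_l=0$. Flipping $\sigma_l$ can change only the entry $b_l$ of $\mathbf x(\omega)$. Together with (8) and orthogonality, this gives
$$r_l\in V+[-2BH,2BH]\,\mathbf e_{b_l},\qquad\sum_l\mathrm E\,r_l(j)^2\le B^24^{-D}\quad\text{for each fixed }j. \tag{12}$$

Let $c_l=\mathrm E[g_l(J)\mid\mathcal F_l]$, and define
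$$G_{ij}=\frac1n\sum_l\mathrm E[g_l(j)-c_l\mid J=j,\ a_l=i].$$
Then $|G_{ij}|\le2B$. By (11),
$$2B\ge2\,\mathrm E\psi(J)=\sum_l\mathrm E[\zeta_l(g_l(J)-c_l)]=\sum_{i,j}\mu_i\pi_j\xi_{ij}G_{ij}. \tag{13}$$

*Step 2: choosing $\xi$.* All the laws $Q_j$ are strictly positive, so $G$ is continuous in $\xi$. Brouwer's theorem, applied on the box $|\xi_{ij}|\le2\ell$, gives a matrix $\xi$ whose columns satisfy
$$\xi_j=G_j\min\{\theta/B,\ \ell/|G_j|\}.$$
Fix it. Call $j$ *good* if the minimum equals $\theta/B$. Every column has $|\xi_j|\le\ell$, with equality for the columns that are not good. From (13),
$$\|\xi\|_\pi^2\le2\theta,\qquad\sum_{j\text{ good}}\pi_j|G_j|^2\le\frac{2B^2}\theta,\qquad\pi(\text{not good})\le\frac{2\theta}{\ell^2}\le\frac2\theta. \tag{14}$$

*Step 3: expressing $u$ through $G$.* For a raw sample $\eta$, let $\eta^{l\to i}$ be $\eta$ with its $l$-th address replaced by $i$. Define
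$$f_\eta(i)=\frac1n\sum_l\frac{\hat h_l(i)}{1+\hat h_l(i)},\qquad Y_\eta(i,j)=\frac1n\sum_l\mathrm E_{\text{coins}}\big[r_l(j)-c_l\big]\Big|_{\eta^{l\to i}}.$$
For a $q$-tuple $Z=(\eta^1,\ldots,\eta^q)$ of raw samples, put
$$S_Z(i,j)=\Big(\sum_{a=1}^q\prod_{t=2}^af_{\eta^t}(i)\Big)Y_{\eta^1}(i,j).$$
The factor in parentheses lies in $[1,q]$.

A bar will denote the matrix whose $(i,j)$ entry is the expectation when all raw slots are drawn independently from $Q_j$. With entrywise products,
$$G=(1-\bar f)u+\bar Y,\qquad\bar S=\gamma\bar Y,\qquad\text{where }\gamma=1+\bar f+\cdots+\bar f^{\,q-1}.$$
Consequently,
$$u=\gamma G+\bar f^{\,q}u-\bar S. \tag{15}$$

Let $T$ consist of 16 copies of $Z$, with all slots drawn independently from $Q_J$. By (10) and (14), $\mathrm I(J;T)\le96q\theta$. The last term of (15) is controlled as follows.

**Theorem 5.** *For this observation, $\mathrm E\,\mathrm{err}_{k_0}(\bar S;\nu_T)\le3/\sqrt\ell$.*

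Use the first copy of $Z$ to define $w_T(i)=\prod_{t=1}^q(1-f_{\eta^t}(i))$. Since $\mathrm Ef_\eta(i)\le\mathrm E|\xi_{iJ}|$, Cauchy–Schwarz and (14) give $\mathrm E\sum_i\mu_i(1-w_T(i))\le q\sqrt{s\theta}$. Also,
$$\mathrm E[w_T(i)^2\mid J=j]\,\bar f_{ij}^{\,2q}\le\big((1-\bar f_{ij})\bar f_{ij}\big)^q\le4^{-q},$$
so $\mathrm E\|w_T\bar f^{\,q}u\|_{\nu_T}\le2^{-q}$.

Apply (15) on the good columns. On the others, use that the columns of $u$ have norm at most 1. By (14) and Theorem 5,
$$\mathrm E\,\mathrm{err}_{k_0}(w_Tu;\nu_T)\le qB\sqrt{\frac2\theta}+2^{-q}+\frac3{\sqrt\ell}+\sqrt{\frac2\theta}\le\frac{CqB}{\sqrt\theta}.\qquad∎$$

### 4.4 Proof of Theorem 5

We first bound the pieces of $S_Z$, and then approximate $\bar S$ by a truncated Taylor expansion around the observed samples.

**Bounding $S_Z$** Let $\Gamma^2=\sum_l\mathrm Eg_l(J)^2$. Expanding $\psi(J)^2$ along its partial sums and using (11) gives
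$$\Gamma^2\le B^2+B\sum_l\mathrm E\big[|\zeta_l-\hat\zeta_l|\,|g_l(J)|\big]\le B^2+B\Gamma\|\xi\|_\pi.$$
Thus $\Gamma\le3B\sqrt\ell$, and $\sum_l\mathrm Ec_l^2\le\Gamma^2$.

The quantities $g_l$, $r_l$ and $c_l$ do not depend on $\tau_l$, and $\Pr(a_l=i\mid J)\ge\mu_i/n$. So if $\Phi_l\ge0$ is a function of them and of $J$, then
$$\sum_i\frac{\mu_i}n\sum_l\mathrm E\,\Phi_l\big|_{\eta^{l\to i}}\le\sum_l\mathrm E\,\Phi_l. \tag{16}$$
By Jensen's inequality and (16), when $Z$ is drawn given $J$,
$$\mathrm E\sum_i\mu_iS_Z(i,J)^2\le q^2(6\Gamma^2+3)\le Cq^2B^2\ell. \tag{17}$$

By (12), we can write $S_Z=S_Z^V+S_Z^{\rm diag}+S_Z^{\rm const}$. The first part has rows in $V$. The second is diagonal with entries bounded by $2qBH$. The third comes from the $c_l$ and has all columns equal. From (6), (12) and (16),
$$\mathrm E\|S_Z^V\|_\pi^2\le Cq^2B^2/R^2,\qquad\mathrm E\|S_Z^{\rm const}\|_\pi^2\le Cq^2B^2\ell. \tag{18}$$

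**The approximation** Divide the $qn$ slots of $Z$ into $N$ batches of $s$ slots. Let $\hat Q_t$ be the empirical law of batch $t$ over the 16 copies in $T$. Define
$$M_T(i,j)=\sum_{X\subseteq[N],\ |X|<q}\ \int S_Z(i,j)\prod_{t\in X}d(Q_j^s-\hat Q_t)\prod_{t\notin X}d\hat Q_t.$$

Fix $i$ and condition on $J=j$. Let $\sum_KF_K$ be the Hoeffding decomposition of $Z\mapsto S_Z(i,j)$ over the batches, under $Q_j$. Put $\hat F_K=\int F_K\prod_td\hat Q_t$. These variables are orthogonal, and $\mathrm E\hat F_K^2=16^{-|K|}\mathrm EF_K^2$.

The integral of $F_K$ in the term indexed by $X$ equals $(-1)^{|X|}\hat F_K$ if $X\subseteq K$, and zero otherwise. Hence
$$M_T(i,j)=\sum_K\hat F_K\sum_{k<q}(-1)^k\binom{|K|}k.$$
The inner sum is 1 for $K=\emptyset$, vanishes for $1\le|K|<q$, and is at most $2^{|K|}$ in absolute value otherwise. With (17), this gives
$$\mathrm E\|\bar S-M_T\|_{\nu_T}^2\le4^{-q}Cq^2B^2\ell\le\ell^{-2}. \tag{19}$$

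**The approximation is close to low rank** Expanding the products writes $M_T$ as a signed sum of at most $(2N)^q$ matrices of the form
$$M^X(i,j)=\int S_Z(i,j)\prod_{t\in X}dQ_j^s\prod_{t\notin X}d\hat Q_t,\qquad|X|<q.$$

Given $(J,T)$, draw the batches of $Z$ in $X$ from $Q_J^s$, and the others from $\hat Q_t$. The pair $(J,Z)$ then has the law used in (18). Moreover,
$$M^X=\mathrm E_Z[S_Z\,\mathrm{diag}(\varrho)],\qquad\varrho_j=\prod_{t\in X}\frac{Q_j^s(Z_t)}{Q_J^s(Z_t)}.$$
By (10) and the bound $|\xi_j|\le\ell$, we have $\chi^2(Q_j\|Q_J)\le24\ell^2/n=1/s$. Therefore $\mathrm E_Z\varrho_j^2\le e^q$ for every $j$.

Let $\chi_1,\chi_2,\ldots$ be an orthonormal basis of the image of $V$ in $L_2(\pi)$. Expanding the rows of $S_Z^V$ in this basis gives
$$\|S_Z^V\mathrm{diag}(\varrho)\|_{*,\nu_T}\le\|S_Z^V\|_\pi\Big(\sum_a\|\varrho\chi_a\|_{L_2(\nu_T)}^2\Big)^{1/2}.$$
The sum in parentheses has mean at most $e^qm$. The matrix $S_Z^{\rm const}\mathrm{diag}(\varrho)$ has rank at most one, and its nuclear norm is $\|S_Z^{\rm const}\|_\pi\|\varrho\|_{L_2(\nu_T)}$. As in (6), the diagonal part has Frobenius norm at most $(2qB/R)\|\varrho\|_{L_2(\nu_T)}$.

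Now apply Cauchy–Schwarz and (18), and sum over the terms. Recall that $(2N)^qe^{q/2}\le R/\ell^2$ and $R\le\sqrt m$. We obtain $M_T=M'+M''$ with
$$\mathrm E\|M'\|_{*,\nu_T}\le\frac{CqBR}{\ell^2}\Big(\frac{\sqrt m}R+\sqrt\ell\Big)\le\frac{\sqrt m}\ell,\qquad\mathrm E\|M''\|_{\nu_T}\le\frac1\ell.$$
Finally, $\mathrm{err}_{k_0}(M';\nu_T)\le\|M'\|_{*,\nu_T}/\sqrt{k_0}$. Combining these bounds with (19) proves the theorem. ∎

### 4.5 Proof of Theorem 2

Let $t=\min\{\log s,\log(d/m)\}$. For bounded $t$, the claim follows from $E_2\ge E_1/\sqrt s$ and the bound at the start of Section 4.1. Assume that $t$ is large. We build a null vector one large entry at a time.

A vertex of $V^\perp\cap[-1,1]^d$ has at least $d/2$ entries equal to $\pm1$. Rescale it to $\mathbf z^0$ with $\|\mathbf z^0\|_1=1$, so that $\|\mathbf z^0\|_\infty\le2/d$. Let $\mathbf a_j\in\mathbb R^{m+1}$ be the $j$-th row of $U$ followed by $\mathrm{sign}(z^0_j)$. Starting from $\mathbf z^0$, we keep $\sum_jz_j\mathbf a_j$ fixed. This ensures $U^\top\mathbf z=0$ and $\|\mathbf z\|_1\ge1$.

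Let $\Psi$ be even, with $\Psi(0)=0$ and $\Psi'(x)=\min\{\log(1+dx),t\}$ for $x\ge0$. Define the potential
$$F(\mathbf z)=\sum_j\Psi(z_j)+t(\|\mathbf z\|_1-1).$$
Initially $F\le\log3$.

Call $j$ *active* if $|z_j|\le\delta:=e^{t/2}/d$, and note that $\delta\le e^{-t/2}/m$. Inactive entries will never be changed. Since $\Psi(x)\ge t|x|/5$ for $|x|>\delta$, the condition $F\le t/10$ implies that $\|\mathbf z\|_1\le1.1$ and that the active entries have $\ell_1$-mass at least $1/2$.

**One step** Suppose $F\le t/10$. In this paragraph, sums over $j$ run over the active indices. Let $\Sigma=\sum_j|z_j|\mathbf a_j\mathbf a_j^\top$ and $K_{ij}=\mathbf a_i^\top\Sigma^+\mathbf a_j$. Since $\sum_j|z_j|K_{jj}\le m+1$, some active $i$ with $z_i\ne0$ satisfies
$$\sum_j|z_j|K_{ij}^2=K_{ii}\le4m.$$
Both updates
$$\mathbf z\leftarrow\mathbf z\pm\beta\Big(\mathbf e_i-\sum_j|z_j|K_{ij}\mathbf e_j\Big)$$
preserve the constraint.

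The function $\Psi(x)+t|x|$ is $2t$-Lipschitz, and its second derivative is at most $1/|x|$ away from zero. Averaged over the two signs, the increase in $F$ is therefore at most
$$4\beta^2m+2t\beta\sum_j|z_j||K_{ij}|\,\mathbf 1[\beta|K_{ij}|>1/2]+2t\beta. \tag{20}$$

Consider the step sizes $\beta=2^{-a}/\sqrt m$ for integers $0\le a\le t/2$. Since $e^t\le m$, all of them satisfy $\beta\ge2t/m$ and $\beta\ge8\delta$. For every real $K$,
$$\sum_\beta\beta^{-1}\mathbf 1[\beta|K|>1/2]\le4|K|.$$
There are at least $t/2$ step sizes, so one of them makes the middle term of (20) at most $64\beta^2m$. With this $\beta$ and the better sign, $F$ increases by at most $69\beta^2m$.

Because $|z_i|K_{ii}\le4m\delta\le1/2$, the updated entry satisfies $|z_i|\ge\beta/2-\delta\ge\beta/4>\delta$. It thus becomes inactive.

**Conclusion** Repeat until the sum of $\beta^2m$ over the steps first reaches $t/1000$. Throughout, $F\le\log3+69(t/1000+1)\le t/10$. Each step contributes at least $2^{-t}$ to the sum, so there are at most $(t/1000+1)2^t\le s$ steps. They create distinct entries, and hence
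$$\|\mathbf z^s\|_2^2\ge\frac{t}{16000\,m},\qquad\|\mathbf z\|_1\le1.1.\qquad∎$$

## 5 Conclusion and Future Work

For $s\ge\log d$, we have determined, up to a power of $\log\log d$, the number of measurements needed to recover the $s$ largest elements of every vector. The same bound nearly closes the gap for deterministic $(1+\epsilon)$-approximate $\ell_1/\ell_1$ recovery. For the $\ell_2$ error, once $s$ is a small power of $d/m$, the optimal order is that of the whole vector.

Two questions remain. The first is whether the factor $\log^7(e\ell)$ in Theorem 1 can be removed. Even replacing it by a power of $\log(1/\epsilon)$ would settle the exponent of $\epsilon$ when $\epsilon$ is fixed and $d/s\to\infty$. The second concerns $s<\log(d/m)$ when $d$ is superpolynomial in $m$. This range contains the deterministic point query problem, and our bounds do not match there.
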